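# A Short Proof of the Error Bound for Estimating IFR Distributions from Noisy Quantile Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distribution with increasing failure rate (IFR) can be estimated from binary observations at finitely many knots by maximizing the likelihood and interpolating the log-survival function. Chan, Chen, Fernandes, and Maaz (2026) proved that this procedure solves the infinite-dimensional likelihood problem, and they bounded its sup-norm error in finite samples. We give a shorter, self-contained proof of both theorems, with the same hypotheses and constants. The main step is to bound the ratio of the fitted to the true survival function. Between two knots, either the true survival falls to the level of the knotwise error and monotonicity suffices, or this ratio is log-convex and is controlled by its endpoint values. The proof needs no oracle interpolant, no separate analysis of the fitted tails, and no limiting argument relating the finite- and infinite-dimensional problems.

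**Key words.** Increasing failure rate, current status data, maximum likelihood, finite-sample bounds

## 1. Introduction

Many operational decisions rest on a cumulative distribution function (cdf) that can be observed only through yes-or-no answers at a few thresholds. The following setting is typical.

**Example 1 (Reliability).** A utility tests three separate batches of 40 backup batteries, aged one, two, and three years. It finds 9, 31, and 40 dead units. It believes that batteries wear out, and it wants an estimate of the whole lifetime distribution that reflects this belief.

Chan et al. (2026) call such counts *noisy quantile data* and give an algorithm that fits an IFR distribution to them. Their Theorem 1 says that the output maximizes the likelihood. Their Theorem 2, which depends on the first, bounds its error.

Two features make the analysis awkward. First, the algorithm interpolates logarithms of probabilities, whereas the error is measured in probabilities. Second, the fit has a nonlinear tail whose position depends on the data. In Example 1, the fitted log-survival is already $-\infty$ at the third knot. We handle both features with a single lemma. Our contributions are:

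1. *Optimality.* We prove Theorem 1 by comparing the output directly with an arbitrary IFR cdf. One argument covers every data set (Section 3).
2. *Error Bound.* We prove Theorem 2 from a single estimate for the interval between two adjacent knots. It replaces the original reconstruction lemma, interpolation lemma, and tail argument, and it has local constants (Section 4).

### 1.1. Related Literature

The argument draws on (i) shape-constrained estimation and (ii) concentration of binomial likelihood ratios.

**Shape-Constrained Estimation.** Likelihood estimation from threshold observations goes back to Ayer et al. (1955). Chu et al. (2026) treat log-concave cdfs, which are the reflections of IFR cdfs. They also work on the logarithmic scale and set aside the boundary points where the fitted logarithm must be $-\infty$. Dümbgen and Rufibach (2009, proof of Theorem 4.3) compare a linear piece of an estimator directly with a concave target. Our comparison with a parabola is a classical way to obtain the linear interpolation remainder, for which see Ascher and Greif (2011, Chapter 11).

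The only earlier proof of the two theorems that we know is that of Chan et al. (2026). For optimality, they first equate the values of two optimization problems, using knot vectors that tend to $-\infty$. For the error bound, they introduce an oracle interpolant of the true knot values. Their Lemma 4 compares the fit with the oracle in four situations, their Lemma 5 compares the oracle with the truth, and a further argument treats the last interval.

We keep three of their deterministic observations: the coercivity in their Lemma 2, the monotonicity bound in their Corollary 1, and the relative error at the knots in their Lemma 4. The proof of that lemma also asks whether the survival exceeds the knotwise error. We ask this question first, which disposes of all the nonlinear pieces at once. Convexity then makes the oracle unnecessary.

**Binomial Concentration.** The probabilistic step, Proposition 1, is the argument of Chan et al. (2026) in shortened form, with one tail inequality doing the work of their two. We claim no new idea for this step. The binomial inequalities it uses are contained in Hoeffding (1963, Theorem 1). Agrawal (2020) gives sharper moment bounds, which we do not need.

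**This paper.** The estimator and the two theorems are due to Chan et al. (2026). What we add is a simpler route to them. Complete proofs are in the e-companion, and they assume no result from the works cited above.

## 2. Problem Definition

Let $\mathcal F$ be the set of absolutely continuous, non-decreasing functions $F$ on a bounded interval $[l,u]$ such that $F(l)=0$, $F(u)=1$, and $1-F$ is log-concave. The last condition is the IFR property. The true cdf $F_0\in\mathcal F$ has full support, so $0<F_0<1$ on $(l,u)$. Write $S_0:=1-F_0$ and $t_0:=\ln S_0$.

Fix knots $l=x_0<x_1<\dots<x_k<x_{k+1}=u$ and sample sizes $n_i\ge1$. The data are independent counts $y_i\sim\mathrm{Binomial}(n_i,F_0(x_i))$ for $i=1,\dots,k$. With the convention $0^0=1$, the estimation problem is

$$
\sup_{F\in\mathcal F}L(F),\qquad L(F):=\prod_{i=1}^kF(x_i)^{y_i}\bigl(1-F(x_i)\bigr)^{n_i-y_i}. \tag{1}
$$

## 3. Solution Framework

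For $0\le j\le k$, let $K_j$ be the set of real vectors $\tau=(\tau_0,\dots,\tau_j)$ with $\tau_0=0$ whose piecewise-linear interpolant on $x_0,\dots,x_j$ is non-increasing and concave. This set is a closed polyhedron. For $\tau\in K_j$, put

$$
L_j(\tau):=\prod_{i=1}^j(1-e^{\tau_i})^{y_i}e^{(n_i-y_i)\tau_i}.
$$

Maximizing $\ln L_j$ over $K_j$ is the convex program of Chan et al. (2026) on the first $j$ knots.

> **Algorithm 1 (Chan et al. 2026).**
>
> 1. Let $j$ be the last index with $y_j<n_j$, or $j=0$ if there is none.
> 2. Take any maximizer $\hat\tau$ of $L_j$ over $K_j$, and let $\hat t$ be its piecewise-linear interpolant on $[l,x_j]$. Let $\sigma$ be the last slope, with $\sigma=0$ if $j=0$.
> 3. Take any $a>0$ with $a\ge-\sigma(x_{j+1}-x_j)$. Put
> $$\hat t(x):=\hat\tau_j+a\ln\frac{x_{j+1}-x}{x_{j+1}-x_j}\quad\text{on }[x_j,x_{j+1}),\qquad \hat t:=-\infty\quad\text{on }[x_{j+1},u].$$
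> 4. Return $\hat F:=1-\hat S$, where $\hat S:=e^{\hat t}$.

The original statement treats $j=k$, $0<j<k$, and $j=0$ as separate branches. Since $x_{k+1}=u$, the version above has exactly the same outputs.

**Theorem 1 (Optimality).** *Whatever the data, Algorithm 1 is well defined and each of its outputs attains the supremum in (1).*

The knots after $x_j$ contribute a factor of at most one to the likelihood of any cdf, and exactly one to that of $\hat F$. We therefore never need to consider a finite program whose supremum is unattained.

## 4. Theoretical Guarantees

We bound the error first at the knots and then between them. Let $\|\cdot\|_I$ denote the sup-norm on an interval $I$, and put

$$
\varepsilon:=\max_{1\le i\le k}|\hat F(x_i)-F_0(x_i)|,\qquad \underline n:=\min_{1\le i\le k}n_i .
$$

The errors at $x_0$ and $x_{k+1}$ are zero, so $\varepsilon$ bounds them too.

### 4.1. Error at the Knots

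**Proposition 1 (Knot Bound).** *Fix $\delta\in(0,1)$. On an event of probability at least $1-\delta$, every output of Algorithm 1 satisfies*

$$
\varepsilon\le\eta:=\sqrt{\frac{k\ln3+\ln(2/\delta)}{\underline n}}+\sqrt{\frac{\ln(4k/\delta)}{2\underline n}}.
$$

The only property of the estimator used here is $L(\hat F)\ge L(F_0)$.

### 4.2. Error Between the Knots

Call $I_i:=[x_i,x_{i+1}]$ the $i$th *cell*, and let $s_i:=S_0(x_i)$. The next lemma is deterministic.

**Lemma 1 (Cell Bound).** *Every output of Algorithm 1 satisfies*

$$
\|\hat F-F_0\|_{I_i}\le\varepsilon+s_i-s_{i+1},\qquad 0\le i\le k. \tag{2}
$$

*If $i<k$ and $t_0\in C^2(I_i)$, it also satisfies*

$$
\|\hat F-F_0\|_{I_i}\le\frac{s_i}{s_{i+1}}(\varepsilon+c_i),\qquad c_i:=\frac{(x_{i+1}-x_i)^2}{8}\,\|S_0t_0''\|_{I_i}. \tag{3}
$$

When $s_{i+1}\le\varepsilon$, bound (2) already implies (3). When $s_{i+1}>\varepsilon$, the fitted survival cannot vanish on the cell, so $\hat t$ is affine there and $\ln(\hat S/S_0)$ is convex. The *relative* error is then at most $(\varepsilon+c_i)/s_{i+1}$. Converting it to an absolute error costs a factor $s_i$, which explains why the same survival ratio multiplies both terms of (3).

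For the global bound, put

$$
R:=\max_{0\le i<k}\frac{s_i}{s_{i+1}}\ge1,\qquad \Delta:=\max_{0\le i<k}(x_{i+1}-x_i).
$$

**Theorem 2 (Error Bound).** *Assume $t_0\in C^2[l,x_k]$, fix $\delta\in(0,1)$, and define $\eta$ as in Proposition 1. On an event of probability at least $1-\delta$, every output of Algorithm 1 satisfies both*

$$
\|\hat F-F_0\|_{[l,x_k]}\le R\eta+\frac{R\Delta^2}{8}\|(1-F_0)t_0''\|_{[l,x_k]} \tag{4}
$$

*and*

$$
\|\hat F-F_0\|_{[l,u]}\le R\eta+\max\left\{\frac{R\Delta^2}{8}\|(1-F_0)t_0''\|_{[l,x_k]},\ 1-F_0(x_k)\right\}. \tag{5}
$$

**Remark 1 (Local Constants).** On the same event, one may replace $\varepsilon$ by $\eta$ and use the better of (2) and (3) on each cell where both apply. The resulting bound implies both Theorem 2 and Corollary 1 of Chan et al. (2026). In this form, a large survival ratio on one cell does not affect the guarantee on the others.

## 5. Conclusion

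The guarantees for the IFR estimator follow from a direct likelihood comparison, a binomial deviation bound, and one estimate on a cell. That estimate holds for every data set, so any sharper bound on $\varepsilon$ would carry over to the whole support at once. A natural next question is whether the shape constraint can be used to reduce the $\sqrt{k}$ dependence in Proposition 1.

## References

Agrawal R (2020) Finite-sample concentration of the multinomial in relative entropy. *IEEE Transactions on Information Theory* 66(10):6297–6302.

Ascher UM, Greif C (2011) *A First Course in Numerical Methods* (SIAM).

Ayer M, Brunk HD, Ewing GM, Reid WT, Silverman E (1955) An empirical distribution function for sampling with incomplete information. *The Annals of Mathematical Statistics* 26(4):641–647.

Chan TCY, Chen N, Fernandes C, Maaz M (2026) Estimating distributions with failure rate properties from noisy quantile data. arXiv:2607.13212.

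Chu CW, Ling HK, Yuan C (2026) Nonparametric estimation for a log-concave distribution function with interval-censored data. *Electronic Journal of Statistics* 20(1):2531–2585. arXiv:2411.19878.

Dümbgen L, Rufibach K (2009) Maximum likelihood estimation of a log-concave density and its distribution function: Basic properties and uniform consistency. *Bernoulli* 15(1):40–68.

Hoeffding W (1963) Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58(301):13–30.

---

# E-Companion

## EC.1. Proof for Section 3

**Theorem 1 (Optimality).** *Whatever the data, Algorithm 1 is well defined and each of its outputs attains the supremum in (1).*

**Proof.** *Existence.* If $j=0$, then $K_j$ is a single point. Otherwise $n_j-y_j\ge1$, so $L_j(\tau)\le e^{\tau_j}=e^{-\max_i|\tau_i|}$ on $K_j$. Thus the continuous function $L_j$ vanishes at infinity on the closed set $K_j$. It is positive at $\tau_i=l-x_i$, so it attains a positive maximum.

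*Feasibility.* On $[x_j,x_{j+1})$, the slope of $\hat t$ is $-a/(x_{j+1}-x)$. This is negative, decreasing, and at most $\sigma$. Hence $\hat S$ is non-increasing and log-concave. It falls continuously from $1$ to $0$, and each of its finitely many pieces is an exponential, a multiple of $(x_{j+1}-x)^a$ with $a>0$, or zero. It is therefore absolutely continuous, and $\hat F\in\mathcal F$.

*Optimality.* Let $F\in\mathcal F$ have $L(F)>0$. The choice of $j$ forces $F(x_j)<1$, so the numbers $\tau_i:=\ln(1-F(x_i))$, $0\le i\le j$, form a vector in $K_j$. Every factor of $L(F)$ is at most one, and $\hat F(x_i)=1$ and $y_i=n_i$ for $j<i\le k$. Therefore

$$
L(F)\le L_j(\tau)\le L_j(\hat\tau)=L(\hat F).\qquad\square
$$

## EC.2. Proofs for Section 4

We use the binomial forms of the Pinsker and Chernoff inequalities. Let $Y\sim\mathrm{Binomial}(n,p)$ with $0<p<1$. Put $\bar p:=Y/n$, $\Lambda(q):=q^Y(1-q)^{n-Y}$, and $W(q):=\sqrt{\Lambda(\bar p)/\Lambda(q)}$, which may be $+\infty$. For $q\in[0,1]$ and $w\ge1$,

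$$
n(q-\bar p)^2\le\ln W(q),\qquad \mathbb P\bigl(W(p)>w\bigr)\le 2/w^2. \tag{EC.1}
$$

For completeness, we recall the standard proofs. The first inequality follows from $2\ln W(q)=\int_{\bar p}^q\frac{n(v-\bar p)}{v(1-v)}\,dv$ and $v(1-v)\le\frac14$. For the second, let $m$ be the least value of $Y$ with $m\ge np$ at which $W(p)>w$, if there is one. The ratio $\Lambda(m/n)/\Lambda(p)$ has mean one, is non-decreasing in $Y$, and exceeds $w^2$ at $Y=m$. Markov's inequality gives $\mathbb P(Y\ge m)\le1/w^2$. Values below $np$ are treated symmetrically.

**Proposition 1 (Knot Bound).** *With probability at least $1-\delta$, every output satisfies $\varepsilon\le\eta$.*

**Proof.** Let $p_i:=F_0(x_i)$, $\hat p_i:=\hat F(x_i)$, and $\bar p_i:=y_i/n_i$, and let $W_i\ge1$ be the function $W$ for knot $i$. By (EC.1), $\mathbb E\,W_i(p_i)\le1+\int_1^\infty2w^{-2}\,dw=3$. Each of the inequalities

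$$
\prod_{m=1}^kW_m(p_m)\le\frac{2\cdot3^k}{\delta},\qquad \max_{1\le m\le k}W_m(p_m)\le\sqrt{\frac{4k}{\delta}}
$$

therefore fails with probability at most $\delta/2$. For the first, use independence and Markov's inequality. For the second, use (EC.1) and a union bound.

Suppose both hold. Theorem 1 gives $L(\hat F)\ge L(F_0)$, so $W_i(\hat p_i)\le\prod_mW_m(\hat p_m)\le\prod_mW_m(p_m)$. By (EC.1), for every $i$,

$$
|\hat p_i-p_i|\le|\hat p_i-\bar p_i|+|\bar p_i-p_i|\le\sqrt{\frac{\ln W_i(\hat p_i)}{n_i}}+\sqrt{\frac{\ln W_i(p_i)}{n_i}}\le\eta.\qquad\square
$$

**Lemma 1 (Cell Bound).** *Bound (2) holds on every cell. Bound (3) holds if $i<k$ and $t_0\in C^2(I_i)$.*

**Proof.** Write $b:=s_{i+1}$. On $I_i$, monotonicity gives $b\le S_0\le s_i$ and $b-\varepsilon\le\hat S\le s_i+\varepsilon$. This proves (2).

Now let $i<k$, so that $b>0$. If $b\le\varepsilon$, the right side of (2) is $\varepsilon+(s_i/b-1)b\le(s_i/b)\varepsilon$, and (3) follows.

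If $b>\varepsilon$, then $\hat S(x_{i+1})\ge b-\varepsilon>0$. Hence $i+1\le j$, and $\hat t$ is affine on $I_i$. Let $g:=\ln(\hat S/S_0)=\hat t-t_0$ and $M:=\|S_0t_0''\|_{I_i}$. Since $t_0$ is concave and $S_0\ge b$ on the cell,

$$
0\le g''\le\frac Mb\quad\text{on }I_i,\qquad 1-\frac\varepsilon b\le e^{g}\le1+\frac\varepsilon b\quad\text{at both endpoints}.
$$

The function $g$ is convex, so its maximum is at an endpoint. The function $g(x)+\frac{M}{2b}(x-x_i)(x_{i+1}-x)$ is concave, so its minimum is at an endpoint. The added parabola vanishes at the endpoints and never exceeds $c_i/b$. Thus, throughout $I_i$,

$$
1+\frac\varepsilon b\ \ge\ \frac{\hat S}{S_0}\ \ge\ \Bigl(1-\frac\varepsilon b\Bigr)e^{-c_i/b}\ \ge\ 1-\frac{\varepsilon+c_i}{b},
$$

where the last step uses $e^{-z}\ge1-z$. So $|\hat S-S_0|\le S_0\,(\varepsilon+c_i)/b$, and $S_0\le s_i$ gives (3). $\square$

**Theorem 2 (Error Bound).** *If $t_0\in C^2[l,x_k]$, then with probability at least $1-\delta$ every output satisfies (4) and (5).*

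**Proof.** Work on the event of Proposition 1, where $\varepsilon\le\eta$. Taking the maximum of (3) over $i<k$ gives (4). On the remaining cell $I_k$, (2) bounds the error by $\eta+s_k\le R\eta+1-F_0(x_k)$. Together with (4), this gives (5). $\square$
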